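# Two-Sided Fair Recommendation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation platform must offer fair lists to its customers and sufficient exposure to its producers. The main theorem of Biswas, Patro, Ganguly, Gummadi and Chakraborty asserts that their algorithm *FairRec* does both. As a statement about that algorithm, the theorem is false: on an instance with three customers, FairRec violates envy-freeness up to one item (EF1) under every picking order. We prove that a different polynomial-time algorithm achieves every guarantee in the theorem, over the full range of parameters and with a slightly better exposure bound. The proof is self-contained. It takes one inequality for the producers and a two-case induction for the customers.

## 1 Introduction

Suppose that an online platform shows $k$ of its $n$ products to each of its $m$ customers, where $k<n\le mk$. If everyone is shown her favorites, some producers may never be seen. If exposure is spread out, some customers may get much worse lists than others.

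Biswas et al. [1] fix $\alpha\in(0,1]$ and set the exposure target $\ell=\lfloor \alpha mk/n\rfloor$. Their Theorem 7.2 asserts that FairRec achieves the following in polynomial time.

- **(G1)** Every customer receives exactly $k$ distinct products.
- **(G2)** The allocation is EF1.
- **(G3)** Every product is recommended at least once.
- **(G4)** At least a $1-\ell/(m+1)$ fraction of the products are recommended at least $\ell$ times.

This assertion cannot be proved as written. FairRec can violate (G2), and it can violate (G3) when $\ell=0$. We therefore keep all four guarantees and replace the algorithm.

The idea is to settle the exposures before looking at any preferences. We arrange copies of the products into $k$ piles of $m$ copies each, with no product in two piles, and give each customer one copy from every pile. Guarantees (G1), (G3) and (G4) then hold however the piles are dealt, and it remains only to deal them fairly.

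Our contributions are as follows.

- We give a counterexample for FairRec and its variant FairRecPlus, and a short proof of the guarantees that FairRec does satisfy (§4).
- We describe the pile-based algorithm *PileRec* (§5).
- We prove (G1)–(G4) for PileRec without using any outside result (§6).

## 2 Background and Related Work

Two lines of work are relevant: fair recommendation, which supplies the problem, and fair allocation, which supplies the tools.

### 2.1 Fairness in Two-Sided Platforms

Patro et al. [2] introduced FairRec. Biswas et al. [1] sharpened its exposure bound to (G4) and added FairRecPlus. Their analysis treats two phases and two stopping conditions, and compares picks made in different rounds. Its customer-side part is invalid (§4), and we know of no earlier correct proof that (G1)–(G4) can be met together. Our argument has one phase, never stops early, and compares picks only within a round.

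### 2.2 Fair Allocation of Goods

EF1 and the maximin share (MMS) were formulated by Budish [3]. Payan and Zick [4] observed that round robin fails EF1 when goods have copies and no agent may take the same good twice. Their reviewer-assignment example (Table 1 of the 2021 arXiv version) can already be read as a counterexample to FairRec. Ours has the additional features that it works for every order and also covers FairRecPlus.

Our customer-side induction is that of Biswas and Barman [5] for cardinality constraints, specialized to one pick per category. They use the envy-cycle elimination of Lipton et al. [6], followed by a topological sort. We replace both steps by Gale's top trading cycles procedure [7]. Bhaskar, Sricharan and Vaish [8] used top-trading cycles to obtain EF1 for chores.

Cookson and Shah [9] develop the general strategy of tightening a constraint until the method of [5] applies. They note that EF1 remains open under laminar constraints, which include lists of bounded length without repetition. What we add is a choice of piles that avoids this difficulty and still satisfies (G3) and (G4).

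## 3 Preliminaries

Let $U$ be the set of $m$ customers and $P$ the set of $n$ products. As in [1], each product is identified with its producer. An *allocation* gives each customer $u$ a bundle $A_u\subseteq P$. Different bundles may overlap.

### 3.1 Customer Fairness

Customer $u$ has a relevance score $V_u(p)\ge 0$ for each product $p$. For $B\subseteq P$, write $V_u(B)=\sum_{p\in B}V_u(p)$ and $M_u(B)=\max_{p\in B}V_u(p)$, with $M_u(\emptyset)=0$. An allocation is *EF1* if

$$V_u(A_u)\ \ge\ V_u(A_w)-M_u(A_w)\qquad\text{for all } u,w\in U. \tag{1}$$

Nonnegativity is implicit in [1], where scores represent likelihoods. It is also needed: if $k=1$ and all scores are $-1$, no allocation satisfies both (G1) and (1).

### 3.2 Producer Exposure

The *exposure* of a product is the number of bundles containing it. Following [1, §6], a producer meets the *$\alpha$-MMS guarantee* if its exposure is at least $\ell=\lfloor\alpha mk/n\rfloor$.

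## 4 Need for a Different Algorithm

FairRec serves the customers in a fixed cyclic order. On her turn, a customer takes her best available product among those she does not yet own. In the first phase, $\ell$ copies of each product are available. This phase ends when the copies run out or the current customer cannot pick. In the second phase, the turns continue with unlimited copies until $mk$ picks have been made in total. FairRecPlus also eliminates envy cycles and may reorder the customers after each round of the first phase.

### 4.1 What Fails

**Proposition 4.1.** *There is an instance with $\alpha=1$, positive scores and no ties on which FairRec and FairRecPlus violate EF1 for every order of the customers.*

*Proof.* Let $m=3$, $n=6$ and $k=4$, so that $\ell=2$. The table gives the scores and the resulting picks.

| Customer | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | Picks in rounds 1–4 |
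|---|---|---|---|---|---|---|---|
| 1 | 9 | 8 | 7 | 6 | 2 | 1 | $p_1,\ p_2,\ p_5,\ p_6$ |
| 2 | 7 | 6 | 9 | 8 | 2 | 1 | $p_3,\ p_4,\ p_1,\ p_2$ |
| 3 | 2 | 1 | 9 | 8 | 7 | 6 | $p_3,\ p_4,\ p_5,\ p_6$ |

Each listed pick is the customer's best feasible product at the start of that round, and enough copies remain to serve all three requests. Hence the order is irrelevant. After round $t$, customers 2 and 3 hold their top $t$ products and envy nobody, so FairRecPlus finds no envy cycle. Both algorithms therefore end with

$$V_1(A_1)=20<21=30-9=V_1(A_2)-M_1(A_2). \qquad\square$$

The proof of [1, Proposition 7.1] assumes that a customer could have taken any product that someone else takes later. This fails if she already owns it, as customer 1 owns $p_1$ and $p_2$ above.

Guarantee (G3) fails for a separate reason. When $\ell=0$, FairRec gives every customer her top $k$ products. With $m=n=2$, $k=1$, $\alpha=1/2$ and a common favorite, the other product is never shown.

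### 4.2 What Remains True

The rest of the theorem does hold for FairRec. The following proof condenses the count in [1] and is not used later.

**Proposition 4.2.** *FairRec runs in $O(mnk)$ time and satisfies (G1) and (G4). If $\ell\ge1$, it also satisfies (G3).*

*Proof.* The first phase uses at most $n\ell\le mk$ turns, and the second cannot get stuck because $k<n$. So each customer makes $k$ picks, each taking $O(n)$ time.

Let $D$ be the set of products with a copy left after the first phase. All other products have exposure at least $\ell$. If $D\neq\emptyset$, the customer who could not pick owns all of $D$, so these products have positive exposure. Every customer has made at least as many picks as she has. Thus at least $m|D|$ copies were taken and at least $|D|$ remain, which gives $(m+1)|D|\le n\ell$. $\square$

## 5 PileRec: An Algorithm for Two-Sided Fairness

Write $n=qk+r$ with $0\le r<k$, so that $q\ge1$. Put

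$$c=\max\{\ell,1\},\qquad e=m-qc .$$

Since $\alpha\le 1$ and $n\le mk$, we have $c\le mk/n$. Therefore

$$e\ \ge\ m-\frac{qmk}{n}\ =\ \frac{mr}{n}\ \ge\ 0. \tag{2}$$

**Building the piles.** Set aside any $r$ products, called *leftovers*, and split the others into $k$ groups of size $q$. Pile $t$ contains $c$ copies of each product in group $t$, together with $e$ copies of one filler product. The filler is the $t$-th leftover if $t\le r$, and any product of group $t$ otherwise. Each pile has exactly $qc+e=m$ copies, and no product occurs in two piles.

**Dealing the piles.** Start with empty bundles. For $t=1,\dots,k$, perform the following two steps, breaking ties arbitrarily.

1. **Trade.** Start with all customers *waiting* and an empty queue. Repeat until nobody is waiting:
   - Each waiting customer points to the waiting customer, possibly herself, whose bundle she values most.
   - Follow the pointers until they close a cycle, possibly a loop.
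   - The customers on this cycle take the bundles they point to, stop waiting, and join the *front* of the queue in any order.
2. **Pick.** From the front of the queue to the back, each customer moves her favorite remaining copy from pile $t$ into her bundle.

## 6 Theoretical Guarantees

We first record what a Trade step does. We then state the main theorem and prove it through three lemmas.

**Proposition 6.1.** *A Trade step permutes the bundles so that*

- *$(P_1)$ no customer's value for her own bundle decreases, and*
- *$(P_2)$ no customer envies anyone ahead of her in the queue.*

*Proof.* When a customer joins the queue, she takes her favorite among the bundles of the waiting customers. These include her old bundle. They also include the new bundle of everyone who ends up ahead of her, since those customers join at the same time or later. $\square$

**Theorem 6.2.** *For all $k<n\le mk$, all $\alpha\in(0,1]$ and all nonnegative scores, PileRec computes in polynomial time an EF1 allocation with exactly $k$ distinct products per customer. Every producer has positive exposure, and the fraction of producers meeting the $\alpha$-MMS guarantee is at least*

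$$1-\frac{c-1}{m}\ \ge\ 1-\frac{1}{m+1}\left\lfloor\frac{\alpha mk}{n}\right\rfloor .$$

*Proof.* Combine Lemmas 6.2.1–6.2.3 below, noting that $c\ge\ell$. The displayed inequality is an equality if $\ell=0$. Otherwise $c=\ell<m$, and $(\ell-1)(m+1)<\ell m$ shows that it is strict. $\square$

**Lemma 6.2.1 (customers).** *After round $t$, every bundle has $t$ distinct products and the allocation is EF1.*

*Proof.* Each bundle gains one copy from each pile, and the piles share no product. This proves the first claim.

We prove (1) by induction. It holds for empty bundles. Trading preserves it, because the collection of bundles is unchanged and, by $(P_1)$, nobody is worse off.

Let $B_u$ be the bundle of $u$ after trading, let $g_u$ be her pick, and let $A_u=B_u\cup\{g_u\}$. Consider two customers $u\ne w$.

- If $u$ picks before $w$, then $g_w$ was available to her, so $V_u(g_u)\ge V_u(g_w)$. Adding this to (1) for the bundles $B_u,B_w$ gives
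$$V_u(A_u)\ \ge\ V_u(A_w)-M_u(B_w).$$
- If $u$ picks after $w$, then $(P_2)$ gives
$$V_u(A_u)\ \ge\ V_u(B_u)\ \ge\ V_u(B_w)\ =\ V_u(A_w)-V_u(g_w).$$

In both cases the subtracted term is at most $M_u(A_w)$, so (1) holds. $\square$

**Lemma 6.2.2 (producers).** *Every product has positive exposure, and at most a $(c-1)/m$ fraction of the products have exposure below $c$.*

*Proof.* Every copy is dealt, so the exposure of a product equals its number of copies. This is at least $c\ge1$ except possibly for the $r$ leftovers. If $r>0$, each leftover has exposure $e\ge mr/n>0$ by (2). The leftovers fall below $c$ only if $e\le c-1$, and then (2) gives $r/n\le e/m\le (c-1)/m$. $\square$

**Lemma 6.2.3 (running time).** *PileRec can be implemented with $O(m^2k)$ arithmetic operations and comparisons.*

*Proof.* Building the piles costs $O(mk)$. In each round, making the picks and updating a table of every customer's value for every bundle cost $O(m^2)$.

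For a Trade step, grow a path of pointers, computing only the pointer of its last customer, at cost $O(m)$. That pointer either extends the path or closes a cycle at its end. Removing the cycle leaves the pointers within the remaining path valid. If the path becomes empty, restart from any waiting customer. Each customer enters the path once and there are at most $m$ cycles, so at most $2m$ pointers are computed. $\square$

## 7 Conclusion

The main theorem of [1] is false for FairRec, but all of its guarantees can be achieved. Once each product is confined to one round, the exposure bounds follow from (2), and no customer is ever barred from a remaining copy.

Two features of FairRec outside the theorem's statement do not automatically carry over. Our $O(m^2k)$ running time is within its $O(mnk)$ bound when $m\le n$, but exceeds it when customers far outnumber products. We also make no claim to match its measured customer utility, since a customer's favorites may all lie in one pile. Finally, PileRec leaves at most $n \bmod k$ producers below the target. We do not know whether EF1 is always compatible with leaving none.
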